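# SUM-Shrinkage Schemes for Detecting an Exponentially Growing Outbreak in Large-Scale Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by biosurveillance, we ask how many of $K$ data streams an exponentially growing outbreak must affect before it can be detected. The streams are independent and are affected in an unknown order. They share known pre-change and post-change densities, subject to a moment condition and a nonarithmetic condition. The average run length $\gamma$ to false alarm satisfies $\log\log K\ll\log\gamma\ll K$.

We find the critical outbreak size, including its constant. For slow growth it has order $K^{1-1/\kappa}(\log\gamma)^{1/\kappa}$, where $\kappa\in(1,2)$ is the tail index of a discounted Shiryaev–Roberts statistic. For fast growth it has order $(K\log\gamma)^{1/2}$. This determines the minimax expected delay to within one time step. A SUM-shrinkage scheme attains the critical size with one register per stream when the growth rate is known, and polylogarithmically many registers suffice when it is not.

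For slow growth we also find the critical sizes of optimally tuned hard, soft and order thresholding. The last two are equal and are smaller than the first. In that regime, every symmetric monotone combination of ordinary local CUSUM statistics loses a power of $K/\log\gamma$.

## 1 Introduction

An epidemic or a computer worm seldom reaches all of its victims at once. It begins in a few data streams, and for some time the number of affected streams grows by a constant factor per time step. The cost of a late alarm is then the size that the outbreak has reached. Statistically this is a quickest change detection problem. For one stream, the classical solutions are the CUSUM procedure (Page [13], Lorden [11]) and the Shiryaev–Roberts procedure (Shiryaev [18], Roberts [16]).

For many streams, sharp results mostly concern simultaneous changes. Fellouris and Sokolov [2] obtain the optimal delay up to $O(1)$ for fixed $K$. Building on Xie and Siegmund [20], Chan [1] obtains its leading term for sparse normal shifts as $K\to\infty$; see also Gong, Kipnis and Xie [4]. Spreading changes have been studied in networks of fixed size by Raghavan and Veeravalli [15], Zou et al. [22] and Rovatsos et al. [17]. Sridhar and Poor [19] treat large networks, but their problem is to locate the source on a known graph.

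Our starting point is the SUM-shrinkage methodology of Liu, Zhang and Mei [9], which extends Mei [12]. Each stream updates a local statistic, and a fusion center adds up transformed values of these statistics. Those authors allow different onset times, and they argue that little need be lost by combining local statistics instead of raw data. In their optimality theory, however, $K$ is fixed and the onset lags are $o(\log\gamma)$. Neither the lags nor the differences among their shrinkage functions then affect the leading term.

The purpose of this article is to study these schemes when the lags come from exponential growth in a large network. In this setting SUM-shrinkage is itself the likelihood ratio method, provided that the local statistics are discounted at the growth rate. We obtain matching lower and upper bounds that give the minimax delay up to $o(1)$, apart from a rounding ambiguity. This precision also separates the three thresholding rules of [9]. We are not aware of an earlier determination of even the leading term of the delay in this setting.

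Several ingredients have precedents. Our transformation is the one in [20], and geometrically weighted likelihood ratios appear in [18] and in Poor [14]. For simultaneous normal shifts, Chan [1] attains optimality with local CUSUMs tuned to an overstated shift, which acts like a discount. Poisson limits in sparse detection go back to Ingster [6]. Zhang et al. [21] find an advantage of soft over hard thresholding when combining $p$-values against a fixed alternative.

The rest of the article is arranged as follows. Section 2 presents the scheme and its optimality theory. Section 3 treats censoring sensor networks, Section 4 specializes to normal data, and Section 5 contains the proofs.

## 2 The Proposed Methodology

We observe independent variables $X_{k,n}$, for $1\le k\le K$ and $n\ge1$. An event begins at an unknown time $\nu$. The density of stream $k$ changes from $f$ to $g$ at time $\nu+\delta_k$, where $\delta_k\in\{0,1,\dots,\infty\}$ and $\min_k\delta_k=0$. At the $n$-th step of the event, the outbreak has size $m_n=\#\{k:\delta_k<n\}$. We assume that, for constants $w>0$ and $\lambda>1$,
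$$m_n\sim w\lambda^n\quad\text{whenever } n,K\to\infty \text{ with } \lambda^n=o(K).\tag{1}$$
Logistic growth is an example. The order in which streams are affected is unknown.

The densities $f\ne g$ are fixed, known and mutually absolutely continuous. Put $L_{k,n}=g(X_{k,n})/f(X_{k,n})$, and let $L$ denote a generic copy. The symbols $\mathbf P$ and $\mathbf E$ refer to the case of no change. We assume throughout that
$$M(s):=\mathbf E L^s<\infty\ \text{ for some } s>2,\qquad \log(L/\lambda)\text{ is nonarithmetic}.\tag{2}$$

A scheme $T$ must satisfy the false alarm constraint
$$\mathbf E(T)\ge\gamma.\tag{3}$$
Its delay is Lorden's worst-case delay, maximized over assignments of the lags to the streams:
$$\overline{\mathbf E}(T)=\max_{\text{assignments}}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbf E^{(\nu)}\big((T-\nu+1)^+\mid\mathcal F_{\nu-1}\big).$$
We write $A=\log\gamma$ and take all limits as $K\to\infty$ with
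$$A/\log\log K\to\infty,\qquad A/K\to0.\tag{4}$$

Let $\rho=1/\lambda$. Each stream keeps the discounted Shiryaev–Roberts statistic
$$R_{k,n}=L_{k,n}\,(\rho R_{k,n-1}+1-\rho),\qquad R_{k,0}=0,\qquad W_{k,n}=\log R_{k,n}.\tag{5}$$
The proposed SUM-shrinkage scheme is
$$N(a,p)=\inf\{n\ge1:G_n\ge a\},\qquad G_n=\sum_{k=1}^K\log\big(1-p+pe^{W_{k,n}}\big).\tag{6}$$

To motivate it, let $\mathbf Q_{n,p}$ be the law of the first $n$ steps when the onset times are independent. Each equals $j\in\{1,\dots,n\}$ with probability $p(1-\rho)\rho^{n-j}$, and otherwise exceeds $n$. Since $R_{k,n}=(1-\rho)\sum_{j\le n}\rho^{n-j}L_{k,j}\cdots L_{k,n}$,
$$\frac{d\mathbf Q_{n,p}}{d\mathbf P}=\prod_{k=1}^K Y_k,\qquad Y_k=1-p+p\rho^n+pR_{k,n}.\tag{7}$$
Thus the $K$ local statistics are sufficient for this whole family of outbreaks. Shifting an exponential curve in time only rescales it, so the current prevalence $p$ takes the place of the unknown change-point. No scan over $\nu$ is needed.

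### 2.1 General Guidelines

Suppose that the alarm condition of a scheme $T$ has probability at most $1/(2\gamma)$ at each time when there is no change. Then
$$\mathbf E(T)\ge\sum_{j\ge0}\big(1-j/(2\gamma)\big)^+\ge\gamma.\tag{8}$$
Since $\mathbf E R_{k,n}\le1$, we have $\mathbf E e^{G_n}\le1$. Hence $a=\log(2\gamma)$ guarantees (3) for every $K$ and $p$.

The choice of $p$ depends on the stationary version of (5),
$$R=(1-\rho)\sum_{j\ge1}\rho^{j-1}L_1\cdots L_j,\qquad \mathbf ER=1.$$
Call the growth *slow*, *critical* or *fast* according as $\lambda^2$ is less than, equal to or greater than $M(2)$.

For fast growth, the series converges in mean square, and the recursion gives
$$v:=\operatorname{Var}R=\frac{\lambda^2(M(2)-1)}{\lambda^2-M(2)}.$$
In this case we set $\kappa=2$.

Otherwise, let $\kappa\in(1,2]$ be the unique root of $M(\kappa)=\lambda^\kappa$ in that interval, and put $\alpha=\kappa-1$. We use the Kesten–Goldie theorem ([7]; [3, Theorem 4.1]). It applies to $R\overset{d}=UR+U'$, with $U,U'>0$ independent of $R$, when $\mathbf EU^\kappa=1$, both $\mathbf EU^\kappa\log^+U$ and $\mathbf E(U')^{\kappa}$ are finite, and $\log U$ is nonarithmetic. With $U=\rho L$ and $U'=(1-\rho)L$, it gives
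$$\mathbf P(R>x)\sim cx^{-\kappa},\qquad c=\frac{\mathbf E[(R+\lambda-1)^\kappa-R^\kappa]}{\kappa\,\mathbf E[(\rho L)^\kappa\log(\rho L)]}\in(0,\infty).\tag{9}$$

We recommend $p=p^*:=m^*/K$, where
$$m^*=\begin{cases}\left(\dfrac{\alpha\sin\pi\alpha}{\pi c}\right)^{1/\kappa}K^{1-1/\kappa}A^{1/\kappa}&\text{for slow growth},\\[3mm] \left(\dfrac{2KA}{c\log(K/A)}\right)^{1/2}&\text{for critical growth},\\[3mm] \left(\dfrac{2KA}{v}\right)^{1/2}&\text{for fast growth}.\end{cases}\tag{10}$$
This choice does not depend on $w$.

### 2.2 Asymptotic Optimality Theory

Let $\tau(m)=\lceil\log(m/w)/\log\lambda\rceil$, the first step at which $w\lambda^n\ge m$. We begin with an information bound. It covers all schemes, including those with full access to the raw data.

**Theorem 2.1.** *Assume (1), (2) and (4). For each $\varepsilon\in(0,1)$, all schemes $T$ satisfying (3) obey*
$$\overline{\mathbf E}(T)\ge\tau\big((1-\varepsilon)m^*\big)-o(1).$$

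For unknown $\lambda$, put $\ell=\lceil\log K\rceil$. Run (5)–(6) for all pairs $(\lambda',p)$ with
$$\log\lambda'\in\{i/\ell^2:1\le i\le\ell^3\},\qquad \log(1/p)\in\{i/\ell:1\le i\le\ell^2\},$$
using the threshold $\log(2\gamma\ell^5)$. Let $N_{\rm grid}$ be the earliest of these alarms. It needs $\ell^3$ registers per stream.

**Theorem 2.2.** *Assume (1), (2) and (4). Let $N$ be $N(\log(2\gamma),p^*)$ or $N_{\rm grid}$. Then $N$ satisfies (3), and for each $\varepsilon>0$,*
$$\overline{\mathbf E}(N)\le\tau\big((1+\varepsilon)m^*\big)+o(1).$$

**Corollary 2.1.** *Under the same assumptions, both schemes are within $1+o(1)$ of the minimax delay. If $\log(m^*/w)/\log\lambda$ stays bounded away from the integers, then their delays and the minimax delay all equal $\tau(m^*)+o(1)$.*

**Proof.** Take $\varepsilon$ small in Theorems 2.1 and 2.2. ∎

We say that a family of schemes has *critical size* $m$ if, for every $w$ and every $\varepsilon\in(0,1)$,
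$$\tau((1-\varepsilon)m)-o(1)\le\inf_T\overline{\mathbf E}(T)\le\tau((1+\varepsilon)m)+o(1).$$
The infimum is over members of the family that satisfy (3). The family of all schemes therefore has critical size $m^*$. A factor $x$ in critical size costs $\log x/\log\lambda$ time steps, up to rounding.

## 3 A First Example: Censoring Sensor Networks

When communication is costly, the fusion center should need only the large local statistics. In this section the growth is slow, so that $0<\alpha<1$.

### 3.1 Three Thresholding Methods

Following [9], replace $G_n$ in (6) by one of
$$\sum_{k}W_{k,n}\mathbf 1\{W_{k,n}\ge b\},\qquad \sum_k(W_{k,n}-b)^+,\qquad \sum_{k=1}^rW_{(k),n},$$
where $W_{(1),n}\ge W_{(2),n}\ge\cdots$ are the ordered statistics from (5). These define the hard, soft and order families. The parameters $b\ge0$, $1\le r\le K$ and $a$ may depend on $K$ and $\gamma$ in any way.

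With $\varphi(y)=(1+y)\log(1+y)-y$, put
$$d_*=\frac{\pi}{\alpha\sin\pi\alpha},\qquad d_{\rm soft}=d_{\rm order}=\frac{(1+\alpha)^{1+\alpha}(1-\alpha)^{1-\alpha}}{\alpha^2},\qquad d_{\rm hard}=\Big(\frac\kappa\alpha\Big)^{\kappa}\max_{y>0}\frac{\varphi(y)}{y^\kappa}.$$

**Theorem 3.1.** *Assume (1), (2), (4) and slow growth. Each of the three families has critical size $(d_*/d)^{1/\kappa}m^*$, where $d$ is its constant above. Moreover, $d_{\rm soft}\ge\kappa\,d_{\rm hard}$.*

These ratios depend on $f$, $g$ and $\lambda$ only through $\alpha$. The simulations in [9] show a similar pattern for simultaneous changes: soft thresholding often beats hard thresholding, and with suitable tuning it nearly coincides with order thresholding.

### 3.2 Choices of the Parameters $b$ and $r$

The proof identifies the tunings that approach the critical size. Up to a factor arbitrarily close to one, they are
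$$K\,\mathbf P(\log R\ge b)=\frac{\alpha^2}{(1-\alpha)^2}\log\gamma\quad\text{(soft)},\qquad r=\frac{\alpha}{(1-\alpha)^2}\log\gamma\quad\text{(order)}.\tag{11}$$
Under soft thresholding, the mean number of sensors transmitting at each time before the change is thus $O(\log\gamma)$, however large the network is.

### 3.3 The Need for Discounting

For known densities, the schemes in [9, 12] use the local CUSUM statistics $S_{k,n}=(S_{k,n-1}+\log L_{k,n})^+$, with $S_{k,0}=0$. Let $\beta_0\in(0,\alpha)$ solve $M(1+\beta_0)=\lambda$, and put $\beta=\min(\beta_0,1/2)$.

**Theorem 3.2.** *Assume (1), (2), (4) and slow growth. Let $T=\inf\{n\ge1:G(S_{1,n},\dots,S_{K,n})\ge a\}$ satisfy (3), where $G$ is symmetric and nondecreasing. For each $t\in(0,\beta)$,*
$$\overline{\mathbf E}(T)\ge\tau(K^tA^{1-t})-o(1).$$
*Moreover, $\beta>1-1/\kappa$.*

Comparison with (10) shows that all such schemes lose a power of $K/\log\gamma$ in outbreak size.

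## 4 A Second Example: Normal Distribution

Let $f=N(0,1)$, $g=N(\mu,1)$ and $I=\mu^2/2$. Then $M(s)=e^{Is(s-1)}$. The growth is slow exactly when $\log\lambda<I$, and in that case
$$\alpha=(\log\lambda)/I,\qquad \beta_0(1+\beta_0)=\alpha.$$
If (4) holds and $\log\gamma=K^{o(1)}$, the leading term of the minimax delay is
$$\frac{\log K}{I+\log\lambda}\quad\text{if }\log\lambda\le I,\qquad\qquad\frac{\log K}{2\log\lambda}\quad\text{if }\log\lambda\ge I.$$

The table evaluates the formulas of Sections 2 and 3.

| $\alpha$ | Optimal exponent $1-1/\kappa$ | CUSUM exponent, at least $\beta$ | Critical size$/m^*$, soft or order | Critical size$/m^*$, hard |
|---|---|---|---|---|
| 0.25 | 0.200 | 0.207 | 1.03 | 1.78 |
| 0.50 | 0.333 | 0.366 | 1.14 | 1.75 |
| 0.75 | 0.429 | 0.500 | 1.39 | 2.03 |

These are limiting values, and we have not tested their accuracy for moderate $K$ by simulation. Unknown post-change means and nonhomogeneous streams are outside the scope of our theorems.

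## 5 Proofs of the Theorems

Constants $C$ do not depend on $K$. A sequence of probabilities is *negligible* if it is $O(e^{-\eta A})$ for some $\eta>0$. By (4), it remains negligible after multiplication by any power of $\log K$.

Let $\mathbf P^{(1)}$ be the law of the outbreak with $\nu=1$ and a uniformly random assignment of lags. An event is *regular* if its indicator is a nondecreasing function of the $L_{k,j}$ and is invariant under permutations of the streams. Since $L$ is stochastically larger under $g$ than under $f$, earlier onsets make a regular event more likely.

Under $\mathbf P$, $R_{k,n}$ has the law of the sum $R^{(n)}$ of the first $n$ terms of $R$. We have $R^{(n)}\le R$ and $\mathbf E(R-R^{(n)})=\rho^n$.

Finally, suppose a product law $\mathbf Q$ has likelihood ratio $Y$ per stream. Hölder's inequality gives, for $s>0$,
$$(1+s)\log\mathbf Q(\mathcal E)\le K\log\mathbf EY^{1+s}+s\log\mathbf P(\mathcal E).\tag{12}$$

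### 5.1 Three Lemmas

The first lemma replaces the given outbreak by one with independent onsets.

**Lemma 5.1.** *Let $\varepsilon\in(0,1)$, $p\to0$ and $Kp\to\infty$. Let $\mathcal E$ be a regular event determined by the first $n$ steps.*

*(i) If $n=\tau((1-\varepsilon)Kp)-1$, then $\mathbf P^{(1)}(\mathcal E)\le C\,\mathbf Q_{n,p}(\mathcal E)$.*

*(ii) If $n=\tau((1+\varepsilon)Kp)$, then $\mathbf P^{(1)}(\mathcal E^c)\le C\,\mathbf Q_{n,p}(\mathcal E^c)$.*

*In both cases $Kp\rho^n=O(1)$ and $n=O(\log K)$.*

**Proof.** The ratio $\xi=Kp\rho^n/w$ is bounded away from $0$ and $\infty$. It is at least $1/(1-\varepsilon)$ in (i) and at most $1/(1+\varepsilon)$ in (ii). Under $\mathbf Q_{n,p}$, the number $Z_j$ of onsets by time $j$ is binomial with mean $\xi w(\lambda^j-1)$.

In case (i), assumption (1) and Chebyshev's inequality give a fixed $j_0$ such that, for large $K$,
$$\mathbf Q_{n,p}(Z_j\ge m_j)\ge1-C\lambda^{-j}\ge\tfrac12,\qquad j_0\le j\le n.$$
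For $j<j_0$ the $m_j$ are bounded, so the same probabilities are bounded below by Poisson approximation.

The events $\{Z_j\ge m_j\}$ are all decreasing in the independent onset times. By Harris's inequality [5], their intersection has probability at least the product of their probabilities, hence at least $1/C$. On this intersection, the ordered onsets up to time $n$ are no later than those of the given outbreak. The conditional probability of $\mathcal E$ is therefore at least $\mathbf P^{(1)}(\mathcal E)$.

For (ii), use the events $\{Z_j\le m_j\}$ in the same way. ∎

Call a scheme *monotone* if it stops when a fixed symmetric nondecreasing function of the $R_{k,n}$, or of the $S_{k,n}$, reaches a threshold. Let $\mathcal E_n$ be the event that this alarm condition holds at time $n$. It is regular.

**Lemma 5.2.** *If a monotone scheme $T$ satisfies (3), then $\mathbf P(\mathcal E_n)\le n/\gamma$ for all $n$. Every monotone scheme satisfies*
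$$(n+1)\big(1-n\mathbf P^{(1)}(\mathcal E_n)\big)\le\overline{\mathbf E}(T)\le n/\mathbf P^{(1)}(\mathcal E_n).$$

**Proof.** Resetting the local statistics to zero can only lower their later values. Resetting every $n$ steps gives independent trials, so $\mathbf E(T)\le n/\mathbf P(\mathcal E_n)$.

For the upper bound on the delay, begin the resets at time $\nu-1$. Each block then succeeds with probability at least $\mathbf P^{(1)}(\mathcal E_n)$, because affected streams stay affected.

A single reset at time $n-j$ likewise shows that $\mathbf P^{(1)}(\mathcal E_j)\le\mathbf P^{(1)}(\mathcal E_n)$ for $j\le n$. Hence $\mathbf P^{(1)}(T\le n)\le n\mathbf P^{(1)}(\mathcal E_n)$, which gives the lower bound. ∎

Together the lemmas give two criteria for monotone schemes.

- **(L)** If $\mathbf Q_{n,p}(\mathcal E_n)$ is negligible for the $n$ of Lemma 5.1(i), then $\overline{\mathbf E}(T)\ge\tau((1-\varepsilon)Kp)-o(1)$.
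- **(U)** If $\mathbf Q_{n,p}(\mathcal E_n^c)$ is negligible for the $n$ of Lemma 5.1(ii), then $\overline{\mathbf E}(T)\le\tau((1+\varepsilon)Kp)+o(1)$.

**Lemma 5.3.** *There is a continuous function $\sigma$ on $(0,\kappa)$, with $\sigma(1)=1$, such that for fixed $x>0$, $t\in(0,\kappa)$ and $p\sim xp^*$,*
$$K\{\mathbf E(1-p+pR)^t-1\}=\{(t-1)\sigma(t)x^\kappa+o(1)\}A.$$

**Proof.** Let $H(y)=\mathbf E(R-y)^+$ for $y\ge1$ and $H(y)=\mathbf E(y-R)^+$ for $y<1$. Taylor's formula about $R=1$ gives
$$\mathbf E(1-p+pR)^t-1=t(t-1)p^2\int_0^\infty(1-p+py)^{t-2}H(y)\,dy.$$

For fast growth, the integral tends to $\int H=v/2$ by dominated convergence.

Otherwise (9) gives $H(y)\sim cy^{-\alpha}/\alpha$ as $y\to\infty$, and $H(y)\le Cy^{-\alpha}$ for all $y$. For critical growth, the integral is therefore asymptotic to $c\log(1/p)$.

For slow growth, substituting $z=py$ and using dominated convergence shows that the integral is asymptotic to
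$$\frac c\alpha\,p^{\alpha-1}\int_0^\infty(1+z)^{t-2}z^{-\alpha}dz.$$
The last integral is finite and continuous for $t<\kappa$, and equals $\pi/\sin\pi\alpha$ at $t=1$.

In each case the claim now follows from (10). ∎

### 5.2 Proof of Theorem 2.1

Take $p=(1-\varepsilon)p^*$ and $n=\tau((1-\varepsilon)Kp)-1$. As in Lai [8], there is a $\nu$ with $\mathbf P(T\ge\nu)>0$ and
$$\mathbf P(T<\nu+n\mid T\ge\nu)\le n/\gamma.$$
Otherwise, summing over blocks of length $n$ would give $\mathbf E(T)<\gamma$.

Given $T\ge\nu$, the past acts as an independent randomization. Stopping before $\nu+n$ is then a test of $\mathbf P$ against $\mathbf P^{(1)}$, based on $n$ steps, with level at most $n/\gamma$.

Let $\Lambda=d\mathbf P^{(1)}/d\mathbf P$ on these steps, and put $\mathcal E=\{\Lambda>\gamma^{1-\varepsilon/2}\}$. The power of the test is at most
$$\mathbf P^{(1)}(\mathcal E)+n\gamma^{-\varepsilon/2}.$$
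The event $\mathcal E$ is regular, since $\Lambda$ is a symmetric average of products of the $L_{k,j}$. Markov's inequality gives $\log\mathbf P(\mathcal E)\le-(1-\varepsilon/2)A$.

The variable $Y_k$ in (7) is stochastically at most $(1+2p\rho^n)(1-p+pR)$. Since $Kp\rho^n=O(1)$, Lemma 5.3 gives, for a small fixed $s>0$ and large $K$,
$$K\log\mathbf EY_k^{1+s}\le s(1-\varepsilon)A.$$
By (12), $\mathbf Q_{n,p}(\mathcal E)$ is negligible. By Lemma 5.1(i), so is the power.

The conditional delay given $T\ge\nu$, averaged over assignments, is therefore at least
$$n+1-o(1)=\tau((1-\varepsilon)^2m^*)-o(1).$$
This bounds $\overline{\mathbf E}(T)$ from below, and $\varepsilon$ is arbitrary. ∎

### 5.3 Proof of Theorem 2.2

Constraint (3) follows from (8), with a union bound over the $\ell^5$ pairs for $N_{\rm grid}$.

Consider $N(a,p)$ with any $a\sim A$ and $p\sim p^*$. Put $p'=(1+\varepsilon)p$, $n=\tau((1+\varepsilon)Kp')$ and $Z=1-p+pR^{(n)}$. The likelihood ratio of $\mathbf Q_{n,p'}$ per stream has the form
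$$Y=(1+\varepsilon)(Z+p\rho^n)-\varepsilon.$$
For $0<s<1$ and large $K$ we have $Z^{-s}\le2$. Jensen's inequality gives $\mathbf EZ^{-s}\ge1$. Since $R^{(n)}\le R$,
$$\mathbf E(YZ^{-s})\le1+(1+\varepsilon)\big\{\mathbf E(1-p+pR)^{1-s}-1+2p\rho^n\big\}.\tag{13}$$
Markov's inequality and Lemma 5.3 now give
$$\log\mathbf Q_{n,p'}(G_n<a)\le sa+K\log\mathbf E(YZ^{-s})\le sA\{1-(1+\varepsilon)\sigma(1-s)+o(1)\}.$$
For small $s$ this probability is negligible. By (U), the delay is at most $\tau((1+\varepsilon)^2Kp)+o(1)$. This proves the claim for known $\lambda$.

For $N_{\rm grid}$, it suffices to bound the delay of one component. Choose one with $p\sim p^*$ and $0\le\log(\lambda/\lambda')\le\ell^{-2}$. Then $(\lambda/\lambda')^n\to1$. The proof of Lemma 5.1 is therefore unchanged if $\mathbf Q_{n,p'}$ is defined using $\rho'=1/\lambda'$.

Let $R'$ be the stationary statistic for $\rho'$. It remains to show that replacing $R$ by $R'$ does not increase the expectation on the right of (13). Start both recursions
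$$U\mapsto L\{1+\rho(U-1)\},\qquad U\mapsto L\{1+\rho'(U-1)\}$$
from $1$. All iterates have mean one. Since $\rho'\ge\rho$, induction shows that the second iterates dominate the first in convex order. They converge in law to $R'$ and $R$, and their $(1-s)$-th powers are uniformly integrable. Concavity gives
$$\mathbf E(1-p+pR')^{1-s}\le\mathbf E(1-p+pR)^{1-s},$$
as required. ∎

### 5.4 Proof of Theorem 3.1

The asserted critical size is $Kp$, where $p$ solves $cdKp^\kappa=A$. We therefore take $p$ such that $B:=cKp^\kappa$ is a fixed multiple of $A$, and $n$ as in either part of Lemma 5.1. Write
$$\mathbf Q=\mathbf Q_{n,p},\qquad V_k=pR_{k,n},\qquad \Pi(dx)=\kappa x^{-\kappa-1}dx.$$

**Limits of the three statistics.** By (9), $\mathbf P(V_k>x)\le Cp^\kappa x^{-\kappa}$ for all $x>0$. Also
$$p\,\mathbf E(R-R^{(n)})=O(1/K)=o(p^\kappa).$$
Markov's inequality then gives $\mathbf P(V_k>x)\sim cp^\kappa x^{-\kappa}$ for fixed $x$. Consequently
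$$(K/B)\,\mathbf E\phi(V_k)\to\int\phi\,d\Pi\tag{14}$$
for piecewise continuous $\phi$ that are $O(x^2)$ at zero and $O(x^t)$ at infinity for some $t<\kappa$. The same holds with $pR$ in place of $V_k$.

Now suppose that the $V_k$ are iid with density $q_K$ relative to their null law, where $q_K/q\to1$ uniformly. Here $q$ is positive and piecewise continuous, $q(0+)=1$, and $q(x)=O(x^t)$ at infinity for some $t<\kappa$. By (7), $\mathbf Q$ is of this form, with $q=q_1(x):=1+x$.

Let $\phi(x)$ be $\mathbf 1\{x\ge u\}$ or $\log^+(x/u)$. For small $s$, (14) gives
$$(K/B)\,\mathbf E\big[q_K(V_k)(e^{\pm s\phi(V_k)}-1)\big]\to\pm s\int\phi q\,d\Pi+O(s^2).$$
By Chernoff's bound, any fixed deviation of $B^{-1}\sum_k\phi(V_k)$ from $\int\phi q\,d\Pi$ has negligible probability.

Suppose that $pe^b\to u\in(0,\infty)$, or that $r/B\to\chi\in(0,\infty)$ for the order family. In the same sense, the following normalized statistics concentrate at $\Gamma(q)$:
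$$\begin{array}{lll}\text{hard:}&G_n/(bB),&\Gamma(q)=\int_u^\infty q\,d\Pi;\\[1mm] \text{soft:}&G_n/B,&\Gamma(q)=\int\log^+(x/u)\,q\,d\Pi;\\[1mm] \text{order:}&(G_n+r\log p)/B,&\Gamma(q)=\min_{y>0}\big\{\chi\log y+\int\log^+(x/y)\,q\,d\Pi\big\}.\end{array}\tag{15}$$
The first two lines follow by bracketing $pe^b$ between constants. In the first we also use $W_{k,n}=b+\log(V_k/(pe^b))$ and $b\to\infty$.

For the third line, use the standard identity
$$G_n+r\log p=\min_{y>0}\Big\{r\log y+\sum_k\log^+(V_k/y)\Big\}.\tag{16}$$
Its minimum is attained at the $r$-th largest $V_k$. That value concentrates at the unique $y$ with $\int_y^\infty q\,d\Pi=\chi$, which is the minimizer in (15).

**Two exponential tilts.** Put $J(q)=\int\varphi(q-1)\,d\Pi$. For hard and soft thresholding, we choose $q_u=e^{\theta\phi}$, with the corresponding $\phi$, so that $\Gamma(q_u)=\Gamma(q_1)$.

In the hard case, $\Gamma(q_1)=u^{-\kappa}(1+\kappa u/\alpha)$. Hence
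$$e^\theta=1+\kappa u/\alpha,\qquad J(q_u)=u^{-\kappa}\varphi(\kappa u/\alpha),\qquad \max_uJ(q_u)=d_{\rm hard}.$$

In the soft case,
$$\Gamma(q_1)=u^{-\kappa}(1/\kappa+\kappa u/\alpha^2),\qquad \Gamma(q_u)=u^{-\kappa}\kappa/(\kappa-\theta)^2.$$
With $z=\kappa/(\kappa-\theta)$, we obtain
$$z^2=1+\kappa^2u/\alpha^2,\qquad J(q_u)=u^{-\kappa}(z-1)^2,\qquad\int_u^\infty q_u\,d\Pi=zu^{-\kappa}.\tag{17}$$
Thus $J(q_u)$ is proportional to $(z-1)^{1-\alpha}(z+1)^{-1-\alpha}$. Its maximum is $d_{\rm soft}$, attained at $z=1/\alpha$ and $u=(1-\alpha)/\kappa$.

**Upper bound.** Take $Bd=(1+\varepsilon)A$, the maximizing $u$, and $b=\log(u/p)$. For the order family, take the soft maximizer and
$$r=\lceil\chi B\rceil,\qquad \chi=\int_u^\infty q_1\,d\Pi=u^{-\kappa}/\alpha.$$
These choices give (11). Set the normalized threshold to $\Gamma(q_1)-\eta$, with $\eta>0$ small. By (15), $\mathbf Q(\mathcal E_n^c)$ is negligible.

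With no change, each $R_{k,j}$ is stochastically at most $R$. In the hard and soft cases, Chernoff's bound with parameter $\theta$ and (14) therefore give, uniformly in $j$,
$$B^{-1}\log\mathbf P(\mathcal E_j)\le-\theta\{\Gamma(q_u)-\eta\}+\int(q_u-1)\,d\Pi+o(1)=-d+\theta\eta+o(1).$$
In the hard case the moment generating function contains an extra factor $(x/u)^{\theta/b}$. It does not affect the limit, because $b\to\infty$.

In the order case, the minimum defining $\Gamma(q_1)$ is attained at $u$. Taking $y=u$ in (16) shows that an order alarm implies a soft alarm with $\eta+o(1)$ in place of $\eta$. The same bound follows.

For small $\eta$, (8) yields (3), and (U) gives the upper bound.

**Lower bound.** Take $Bd=(1-\varepsilon)A$ and any sequence of schemes in the family that satisfy (3). Put $\mathcal E=\mathcal E_n$. Lemma 5.2 gives
$$\log\mathbf P(\mathcal E)\le-A(1+o(1)).\tag{18}$$
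By (L), it suffices to show that every subsequence has a further subsequence on which $\mathbf Q(\mathcal E)$ is negligible. We may therefore assume that $pe^b\to u\in[0,\infty]$, or that $r/B\to\chi\in[0,\infty]$.

*Case 1: the limit is finite and positive.* In the hard and soft cases, $q_u$ satisfies $\Gamma(q_u)=\Gamma(q_1)$ and $J(q_u)\le d$.

In the order case, choose $u$ with $zu^{-\kappa}=\chi$ in (17). This is possible because $zu^{-\kappa}$ is continuous in $u$, with limits $\infty$ at zero and $0$ at infinity. The soft tilt then satisfies $J(q_u)\le d$ and
$$\Gamma(q_u)=\chi\log u+\int\log^+(x/u)\,q_1\,d\Pi\ge\Gamma(q_1).$$

In all three cases, multiply $q_u$ on $[u,\infty)$ by a constant slightly above one. The result $q$ satisfies $J(q)<A/B$ and $\Gamma(q)>\Gamma(q_1)$. For the order family, the increase is strict because $\Gamma(q)$ is the integral of $\log x$ over the top mass $\chi$ of $q\,d\Pi$.

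Let $\tilde{\mathbf Q}$ have density $q(V_k)/\mathbf Eq(V_k)$ per stream. By (14), its Kullback–Leibler divergence from $\mathbf P$ is $B\{J(q)+o(1)\}$. The data processing inequality gives
$$\tilde{\mathbf Q}(\mathcal E)\log\frac1{\mathbf P(\mathcal E)}\le B\{J(q)+o(1)\}+\log2.$$
By (18), $\limsup\tilde{\mathbf Q}(\mathcal E)<1$. Applying (15) under $\tilde{\mathbf Q}$, the normalized threshold must be at least $\Gamma(q)-o(1)$. Applying (15) under $\mathbf Q$, the probability $\mathbf Q(\mathcal E)$ is negligible.

*Case 2: $u=\infty$ or $\chi=0$.* Fix a large $x_0$. In the hard and soft cases, $\mathcal E$ is eventually determined by the censored values $V_k\mathbf 1\{V_k>x_0\}$. In the order case, the same is true after intersecting $\mathcal E$ with the event that at least $r$ values exceed $x_0$. The complement of that event is $\mathbf Q$-negligible.

The likelihood ratio of a censored value equals $Y_k$ on $\{V_k>x_0\}$ and is a constant at most one elsewhere. For $s=\alpha/2$, its $(1+s)$-th moment is at most $1+Cp^\kappa x_0^{-\alpha/2}$, with $C$ independent of $x_0$. For large $x_0$, (12) and (18) show that $\mathbf Q(\mathcal E)$ is negligible.

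*Case 3: $u=0$ or $\chi=\infty$.* Fix a small $x_0$ and put $\theta=\kappa^3x_0/\alpha^2$. Let the density $q_K$ of $\tilde{\mathbf Q}$ agree with that of $\mathbf Q$ for $x\le x_0$. For $x>x_0$, let it equal $c_K(x/x_0)^\theta$, with $c_K$ chosen to preserve total mass. By (14),
$$c_K\to(1+\kappa x_0/\alpha)(1-\theta/\kappa)=1+O(x_0).$$
Using also $Kp^2=o(B)$, we obtain for large $K$
$$K\,\mathbf E(q_K(V_k)-1)^2\le CBx_0^{2-\kappa},$$
with $C$ independent of $x_0$. For small $x_0$, (18) and (12) with $s=1$ show that $\tilde{\mathbf Q}(\mathcal E)$ is negligible.

Given $V_k>x_0$, the limiting mean of $\log(V_k/x_0)$ is at most $1/\kappa+\kappa x_0/\alpha^2$ under $\mathbf Q$. Under $\tilde{\mathbf Q}$ it is the strictly larger number $1/(\kappa-\theta)$.

Couple the two laws so that the same streams exceed $x_0$ and all other values agree. Outside a negligible event, $\sum_k\log^+(V_k/x_0)$ is larger in the $\tilde{\mathbf Q}$ sample. In the order case we may also assume that fewer than $r$ values exceed $x_0$. Each of the three statistics then equals that sum plus a term common to the two samples. Hence $\mathbf Q(\mathcal E)$ exceeds $\tilde{\mathbf Q}(\mathcal E)$ by at most a negligible amount. This completes the lower bound.

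**Comparison of the constants.** The weighted arithmetic–geometric mean inequality gives
$$(1+x)^{-1}\le\alpha^\alpha(1-\alpha)^{1-\alpha}x^{\alpha-1}.$$
Integrating twice from zero yields $\varphi(y)\le\{(1-\alpha)/\alpha\}^{1-\alpha}y^\kappa/\kappa$. Thus $d_{\rm hard}\le d_{\rm soft}/\kappa$. ∎

### 5.5 Proof of Theorem 3.2

The function $s\mapsto\log M(1+s)$ vanishes at zero and is increasing and strictly convex on $[0,1]$. Therefore
$$\log M(1+\alpha/\kappa)<\kappa^{-1}\log M(\kappa)=\log\lambda.$$
So $\alpha/\kappa<\beta_0$. Since also $\alpha/\kappa<1/2$, we have $\beta>1-1/\kappa$.

Fix $t<t_1<t_2<\beta$. Put $p=2(A/K)^{1-t}$ and $n=\tau(Kp/2)-1$. By (L), it suffices to show that $\mathbf Q_{n,p}(\mathcal E_n)$ is negligible.

Let $F$ be the stationary CUSUM law, that is, the null law of $S=\max_{j\ge0}\sum_{i\le j}\log L_i$. Write $\bar F(x)=\mathbf P(S>x)$. The drift is negative, so $\mathbf P(S=0)>0$. Also
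$$C^{-1}e^{-x}\le\bar F(x)\le e^{-x},\qquad x\ge0.\tag{19}$$
Indeed, a change of measure shows that $e^x\bar F(x)$ is the mean under $g$ of $e^{-O_x}$, where $O_x$ is the overshoot over $x$. The mean of $O_x$ is bounded in $x$, because $(\log L)^+$ has a finite second moment under $g$ (Lorden [10]). Jensen's inequality then gives the lower bound.

The maximum defining $S$ differs from its restriction to $j\le n'$ with probability at most $\sum_{j>n'}M(1/2)^j$, and $M(1/2)<1$. Apply Lemma 5.2 at a time $n'$ equal to a large multiple of $A+\log K$. This gives
$$F^{\otimes K}(G\ge a)\le n'/\gamma+CKM(1/2)^{n'}\le e^{-A(1+o(1))}.\tag{20}$$

Consider a stream with $j$ post-change observations. Bounding the maximum that defines its CUSUM by a sum, the mean of $e^{t_2S_{k,n}}$ is at most
$$\sum_{i=0}^jM(1+t_2)^i+M(1+t_2)^j\sum_{i\ge1}M(t_2)^i\le CM(1+t_2)^j.$$
Such a stream occurs with probability $p(1-\rho)\rho^{j-1}$, and $M(1+t_2)<\lambda$. An unaffected stream has CUSUM stochastically below $S$. Hence
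$$\mathbf Q_{n,p}(S_{k,n}>x)\le\bar F(x)+Cpe^{-t_2x},\qquad x\ge0.\tag{21}$$

Let $\psi(x)=e^{(1-t_2)x}/\mathbf Ee^{(1-t_2)S}$, and let $S'$ be an independent copy of $S$. For $x\ge0$,
$$\mathbf E[(\psi(S)-1);\,S>x]=\mathbf E[(\psi(S)-\psi(S'));\,S>x\ge S']\ge C^{-1}e^{-t_2x}.$$
For the inequality, restrict to $\{S'=0,\ S>x+1\}$ and use (19). By (21), for a large constant $C_1$, the law with density $Y=1+C_1p(\psi-1)$ relative to $F$ stochastically dominates the law of $S_{k,n}$ under $\mathbf Q_{n,p}$.

Put $1+s=1/(1-t_1)\in(1,2)$. By (19), $\psi(S)$ has a finite $(1+s)$-th moment. The inequality $|1+y|^{1+s}\le1+(1+s)y+C|y|^{1+s}$ gives
$$K\log\mathbf E\,Y(S)^{1+s}\le CKp^{1+s}=o(A),$$
since $(1-t)/(1-t_1)>1$. Now apply (12) with $F^{\otimes K}$ as the null law, and use (20). The event $\{G\ge a\}$ is negligible under the dominating product law. Since $G$ is nondecreasing, $\mathbf Q_{n,p}(\mathcal E_n)$ is negligible as well. ∎

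## References

1. Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Ann. Statist.* **45**, 2736–2763.
2. Fellouris, G. and Sokolov, G. (2016). Second-order asymptotic optimality in multisensor sequential change detection. *IEEE Trans. Inform. Theory* **62**, 3662–3675.
3. Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* **1**, 126–166.
4. Gong, T., Kipnis, A. and Xie, Y. (2024). Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.
5. Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13–20.
6. Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.
7. Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131**, 207–248.
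8. Lai, T. L. (1995). Sequential changepoint detection in quality control and dynamical systems. *J. R. Stat. Soc. Ser. B* **57**, 613–658.
9. Liu, K., Zhang, R. and Mei, Y. (2016). Scalable SUM-shrinkage schemes for distributed monitoring large-scale data streams. arXiv:1603.08652.
10. Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41**, 520–527.
11. Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* **42**, 1897–1908.
12. Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. *Biometrika* **97**, 419–433.
13. Page, E. S. (1954). Continuous inspection schemes. *Biometrika* **41**, 100–115.
14. Poor, H. V. (1998). Quickest detection with exponential penalty for delay. *Ann. Statist.* **26**, 2179–2205.
15. Raghavan, V. and Veeravalli, V. V. (2010). Quickest change detection of a Markov process across a sensor array. *IEEE Trans. Inform. Theory* **56**, 1961–1981.
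16. Roberts, S. W. (1966). A comparison of some control chart procedures. *Technometrics* **8**, 411–430.
17. Rovatsos, G., Veeravalli, V. V., Towsley, D. and Swami, A. (2019). Quickest detection of growing dynamic anomalies in networks. arXiv:1910.09151.
18. Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* **8**, 22–46.
19. Sridhar, A. and Poor, H. V. (2021). Quickest inference of network cascades with noisy information. arXiv:2110.08115.
20. Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. *Ann. Statist.* **41**, 670–692.
21. Zhang, H., Tong, T., Landers, J. and Wu, Z. (2018). TFisher tests: optimal and adaptive thresholding for combining $p$-values. arXiv:1801.04309.
22. Zou, S., Veeravalli, V. V., Li, J. and Towsley, D. (2018). Quickest detection of dynamic events in networks. arXiv:1807.06143.
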